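\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\renewcommand{\arraystretch}{1.25}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\title[A Short Proof of Contraction for Langevin Integrators]
{A Short Proof of Contraction for Kinetic Langevin Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Leimkuhler, Paulin and Whalley [arXiv:2306.08592, 2023] showed that eight
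discretizations of kinetic Langevin dynamics contract under synchronous
coupling when the potential is $m$-strongly convex with $M$-Lipschitz
gradient. Their proof verifies matrix inequalities scheme by scheme. We deduce
all eight cases from one elementary estimate for a gradient descent step whose
gradient is taken at a displaced point. The norms and preconstants are
unchanged, the rates are at least doubled, and the restrictions on stepsize and
friction are replaced by a single weaker condition. Their theorem for
stochastic gradients then follows from a variance decomposition.
\end{abstract}

\maketitle

\section{Introduction}

Many algorithms in statistics and molecular simulation draw approximate samples
from a density proportional to $e^{-U}$ on $\R^n$ by discretizing the kinetic
Langevin equation
\begin{equation}\label{eq:sde}
dX_t=V_t\,dt,\qquad
dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t ,
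\end{equation}
with friction $\gamma>0$ and a stepsize $h>0$. For strongly convex $U$, the
speed at which such a chain forgets its starting point can be bounded by
driving two copies with the same noise and following their distance in a
suitable quadratic norm \cite{CCBJ,DRD,Mon,SSZ}.

Leimkuhler, Paulin and Whalley \cite[Theorem 5.1]{LPW} obtained explicit bounds
of this kind for eight schemes: Euler--Maruyama (EM), the stochastic Euler
scheme (SES), Br\"unger--Brooks--Karplus (BBK), stochastic position and
velocity Verlet (SPV, SVV), the splittings BAOAB and OBABO, and a randomized
midpoint method (rOABAO). They extended the bounds to stochastic gradients in
\cite[Theorem 7.2]{LPW}. Their argument, which is divided between \cite{LPW0}
and \cite{LPW}, expresses contraction as positivity of a block matrix. It then
expands a determinant and bounds it term by term, separately for the different
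schemes, with computer algebra suggested for checking the expansions.

This article gives a short proof of both theorems, with the improved rates in
Table~\ref{tab:compare}. For each scheme, a linear combination of position and
velocity performs gradient descent, except that the gradient is evaluated at a
displaced point. The polarization identity bounds the cost of the displacement
by a multiple of the squared velocity, and friction pays for that cost. No
matrix is diagonalized, no determinant is computed, and no result of
\cite{LPW0,LPW} is used.

\begin{table}[H]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & restrictions in \cite{LPW} & rate in \cite{LPW} & rate proved here\\
\hline
EM & $\gamma\ge2\sqrt M$, $h<1/(2\gamma)$ & $mh/(2\gamma)$ & $mh/\gamma$\\
SES & $\gamma\ge5\sqrt M$, $h<1/(2\gamma)$ & $mh/(4\gamma)$ & $mh/\gamma$\\
BBK & $\gamma\ge\sqrt{12M}$, $h<1/(4\gamma)$ & $mh/(4\gamma)$ & $mh/\gamma$\\
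SPV, SVV & $\gamma\ge\sqrt{11M}$, $h<1/(2\gamma)$ & $mh/(4\gamma)$ & $mh/\gamma$\\
BAOAB, rOABAO & $h<(1-\eta)/(2\sqrt M)$ & $\frac{mh^2}{4(1-\eta)}$
  & $\frac{(1+\eta)mh^2}{2(1-\eta)}$\\[2pt]
OBABO & $h<(1-\eta)/(4\sqrt M)$ & $\frac{mh^2}{4(1-\eta)}$
  & $\frac{(1+\eta)mh^2}{2(1-\eta)}$\\[3pt]
\hline
\end{tabular}
\caption{Rates per step for the squared distance, with $\eta=e^{-\gamma h}$.
Each set of restrictions implies our condition \eqref{eq:condition}.}
\label{tab:compare}
\end{table}

Several ingredients come from earlier work. We take from \cite{LPW0,LPW} the
choice of norm, whose form goes back to \cite{Mon}, and the regrouping of
substeps into cycles with one gradient evaluation. A common representation for
integrators with one evaluation is used in \cite{SSZ}. The variable
$x+v/\gamma$ is familiar from couplings of \eqref{eq:sde} \cite{EGZ}, and its
discrete counterpart is a standard tool for the heavy-ball method \cite{GFJ}.
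Bou-Rabee \cite{BR} writes the Strang splittings as noisy heavy-ball methods in
order to prove lower bounds. Viewing an algorithm as gradient descent with a
displaced gradient is the idea of perturbed iterate analysis \cite{Mania}.

Among later contraction proofs, the closest is that of Wang, Wang and Wu
\cite[Lemma 2.2]{WWW} for third-order Langevin samplers. They also build the
norm from the combination that the force-free scheme conserves. They then
interpolate between matrix inequalities at zero and at maximal curvature, the
second of which has to be verified for the schemes at hand. Kim, Gruffaz, Park
and Durmus \cite{KGPD} already obtained the rate $mh/\gamma$ for SES, in a
different norm and also for much larger steps, by an exact eigenvalue
calculation. Schuh \cite{Schuh} treats splittings based on the harmonic
Langevin flow using co-coercivity and Young's inequality. Our contribution is
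Proposition~\ref{prop:key}, together with the observation that it covers all
eight schemes throughout the parameter ranges of \cite{LPW}.

\section{Assumptions and definitions}

\subsection{Assumptions on the potential}
We write $|\cdot|$ for the Euclidean norm on $\R^n$.

\begin{assumption}\label{ass:U}
The potential $U$ is $m$-strongly convex and $\nabla U$ is $M$-Lipschitz, where
$0<m\le M$.
\end{assumption}

We use this only through the following consequence. For any
$q,\tilde q\in\R^n$ there is a symmetric matrix $Q$ with
\begin{equation}\label{eq:Q}
\nabla U(\tilde q)-\nabla U(q)=Q(\tilde q-q),\qquad mI\preceq Q\preceq MI .
\end{equation}
If $U$ is $C^2$, take the average of the Hessian along the segment. Otherwise
mollify $U$ and take a limit point of these averages.

\subsection{Modified Euclidean Norms}
For $z=(x,v)\in\R^{2n}$ and $b^2<a$, let
\begin{equation}\label{eq:norm}
\|z\|_{a,b}^2=|x|^2+2b\langle x,v\rangle+a|v|^2=|x+bv|^2+(a-b^2)|v|^2 .
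\end{equation}
When $a=1$ and $0\le u\le b\le 1/2$, we have
\begin{equation}\label{eq:coord}
|v|\le\kappa\|z\|_{1,b},\qquad |x+uv|\le\kappa\|z\|_{1,b},
\qquad \kappa:=2/\sqrt3 .
\end{equation}
The first bound is immediate from \eqref{eq:norm}. For the second, the
Cauchy--Schwarz inequality gives
$|x+uv|\le|x+bv|+b|v|\le(1-b^2)^{-1/2}\|z\|_{1,b}$.

\subsection{Synchronous Coupling and Wasserstein Distance}
Two chains $(x_k,v_k)$ and $(\tilde x_k,\tilde v_k)$ are \emph{synchronously
coupled} if they use the same random inputs at every step. We write
$\bar z_k=(\tilde x_k-x_k,\tilde v_k-v_k)$. A pathwise bound
$\|\bar z_k\|_{a,b}\le L\|\bar z_0\|_{a,b}$ can be integrated against any
coupling of two initial laws. It therefore gives the same bound between the
laws at step $k$ in each $p$-Wasserstein distance induced by $\|\cdot\|_{a,b}$.

\section{Proof Strategy}

After a rescaling that makes $M=1$, the difference of two coupled chains obeys
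a recursion of the following form, for every one of the schemes.

\begin{proposition}\label{prop:key}
Let $Q$ be symmetric with $0\prec mI\preceq Q\preceq I$. Let $b\in(0,1/2]$,
$\theta\in(0,1]$ and $u,\varepsilon,\delta\ge0$ satisfy
\begin{equation}\label{eq:hyp}
u\le b,\qquad \delta\le b\theta,\qquad \tau:=\varepsilon+b\delta\le\theta/2 .
\end{equation}
For $x,v\in\R^n$ define
\begin{equation}\label{eq:cycle}
g=Q(x+uv),\qquad x'=x+b\theta v-\varepsilon g,\qquad v'=(1-\theta)v-\delta g .
\end{equation}
Then $\|(x',v')\|_{1,b}^2\le(1-m\tau)\|(x,v)\|_{1,b}^2$.
\end{proposition}

\begin{proof}
Put $y=x+bv$ and $p=x+uv$. Then $y':=x'+bv'=y-\tau g$, with $g=Qp$ and
$|y-p|\le b|v|$. Polarization and $Q^2\preceq Q$ give
\[
2\langle y,g\rangle
=\langle y,Qy\rangle+\langle p,Qp\rangle-\langle y-p,Q(y-p)\rangle
\ge m|y|^2+|g|^2-b^2|v|^2 ,
\]
and hence
\begin{equation}\label{eq:y}
|y'|^2\le(1-m\tau)|y|^2+\tau b^2|v|^2-\tau(1-\tau)|g|^2 .
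\end{equation}
The vector $v'$ is a convex combination of $v$ and $-\delta g/\theta$, and
$\delta^2/\theta\le b\delta$, so
\begin{equation}\label{eq:v}
|v'|^2\le(1-\theta)|v|^2+b\delta|g|^2 .
\end{equation}
Add $1-b^2$ times \eqref{eq:v} to \eqref{eq:y}. The coefficient of $|g|^2$ is
nonpositive, because $b\delta\le b^2$ and $b\delta\le\tau\le1/2$ imply
\[
(1-b^2)\,b\delta\le(1-b\delta)\,b\delta\le(1-\tau)\tau .
\]
Since $(1-b^2)\theta\ge\tau$, the coefficient of $|v|^2$ is at most
\[
\tau b^2+1-b^2-\tau=(1-\tau)(1-b^2)\le(1-m\tau)(1-b^2).
\]
By \eqref{eq:norm}, this is the claim.
\end{proof}

It remains to read off $u$, $\varepsilon$ and $\delta$ for each scheme, and to
bound the incomplete steps at the two ends of a trajectory.

\section{Numerical Integrators}\label{sec:schemes}

We recall the schemes from \cite[Section 4]{LPW}, where their origins are
described. Throughout, $\eta=e^{-\gamma h}$. The symbols $\xi,\zeta,\omega$
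denote Gaussian vectors that do not depend on the state. They cancel in
differences, so their joint law will play no role.

\subsection{Euler--Maruyama and the Stochastic Euler Scheme}
One step of EM is
\[
(x,v)\mapsto
\bigl(x+hv,\ (1-\gamma h)v-h\nabla U(x)+\sqrt{2\gamma h}\,\xi\bigr),
\]
and one step of SES is
\[
(x,v)\mapsto
\Bigl(x+\frac{1-\eta}{\gamma}v-\frac{\gamma h+\eta-1}{\gamma^2}\nabla U(x)+\zeta,\
\eta v-\frac{1-\eta}{\gamma}\nabla U(x)+\omega\Bigr).
\]

\subsection{Splitting Methods}
The other six schemes are composed of the substeps
\begin{align*}
\cA_t&:\ x\mapsto x+tv,\\
\cB_t&:\ v\mapsto v-t\nabla U(x),\\
\cO_t&:\ v\mapsto e^{-\gamma t}v+\sqrt{1-e^{-2\gamma t}}\,\xi,\\
\cV_t&:\ v\mapsto e^{-\gamma t}v-\gamma^{-1}(1-e^{-\gamma t})\nabla U(x)
        +\sqrt{1-e^{-2\gamma t}}\,\xi,\\
B_1&:\ v\mapsto(1-\gamma h/2)v-\tfrac h2\nabla U(x)+\sqrt{\gamma h/2}\,\xi,\\
B_2&:\ v\mapsto(1+\gamma h/2)^{-1}
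        \bigl(v-\tfrac h2\nabla U(x)+\sqrt{\gamma h/2}\,\xi\bigr),\\
\cR&:\ (x,v)\mapsto
  \bigl(x+hv-\tfrac{h^2}2\nabla U(x+u_kv),\ v-h\nabla U(x+u_kv)\bigr),
\end{align*}
where $u_k$ is drawn uniformly from $[0,h]$ at step $k$. One step consists of
the \emph{head} $H$ followed by the \emph{tail} $T$ in Table~\ref{tab:words}.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|}
\hline
Algorithm & head $H$ & tail $T$\\
\hline
BBK & $B_1$ & $\cA_hB_2$\\
SPV & $\cA_{h/2}\cV_h$ & $\cA_{h/2}$\\
SVV & $\cV_{h/2}$ & $\cA_h\cV_{h/2}$\\
BAOAB & $\cB_{h/2}\cA_{h/2}\cO_h$ & $\cA_{h/2}\cB_{h/2}$\\
OBABO & $\cO_{h/2}\cB_{h/2}$ & $\cA_h\cB_{h/2}\cO_{h/2}$\\
rOABAO & $\cO_{h/2}$ & $\cR\,\cO_{h/2}$\\
\hline
\end{tabular}
\caption{The six splittings. Substeps are applied from left to right.}
\label{tab:words}
\end{table}

\section{Convergence Rates}

Table~\ref{tab:constants} attaches to each scheme the fraction $\theta$ of the
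velocity that friction removes in one step, and an effective stepsize $\tau$
for gradient descent. The values of $b$, $C$ and $s$ are those of
\cite[Table 2]{LPW}. In particular, $h/\theta=1/\gamma$ for EM and
$h/\theta=1/\gamma+h/2$ for BBK.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Algorithm & $\theta$ & $b$ & $\tau$ & $C$ & $s$\\
\hline
EM & $\gamma h$ & $h/\theta$ & $h/\gamma$ & $1$ & $k$\\
SES & $1-\eta$ & $1/\gamma$ & $h/\gamma$ & $1$ & $k$\\
BBK & $\gamma h/(1+\gamma h/2)$ & $h/\theta$ & $h/\gamma$ & $7$ & $k-1$\\
SPV, SVV & $1-\eta$ & $h/\theta$ & $h/\gamma$ & $7$ & $k-1$\\
BAOAB, OBABO, rOABAO & $1-\eta$ & $h/\theta$ & $(1+\eta)h^2/(2\theta)$
  & $7$ & $k-1$\\
\hline
\end{tabular}
\caption{Constants in Theorem~\ref{thm:main}.}
\label{tab:constants}
\end{table}

\begin{theorem}\label{thm:main}
Let $U$ satisfy Assumption~\ref{ass:U} and set $a=1/M$. Take any scheme in
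Table~\ref{tab:constants} and suppose that
\begin{equation}\label{eq:condition}
2\sqrt M\,h\le\theta\le1 .
\end{equation}
Then any two synchronously coupled chains satisfy
\[
\|\bar z_k\|_{a,b}\le C\,(1-m\tau)^{s/2}\,\|\bar z_0\|_{a,b}
\]
for all $k\ge1$ and all values of the random inputs.
\end{theorem}

\begin{remark}\label{rem:contains}
This contains \cite[Theorem 5.1]{LPW}, whose case $k=0$ is trivial. The rate
$m\tau$ is at least twice the rate given there, and the restrictions in
Table~\ref{tab:compare} imply \eqref{eq:condition}. For EM, BAOAB, OBABO and
rOABAO the implication is immediate. For the other four schemes the
restrictions give $\gamma h\le1/2$ and $\gamma\ge3\sqrt M$. Using
$\eta\le1/(1+\gamma h)$, we get
\[
1\ge\theta\ge\frac{\gamma h}{1+\gamma h}\ge\frac23\gamma h\ge2\sqrt M\,h .
\]
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
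Replace $(U,v,h,\gamma)$ by $(U/M,\,v/\sqrt M,\,h\sqrt M,\,\gamma/\sqrt M)$,
scaling $u_k$ like $h$. Apart from the size of the additive noise, this
preserves the schemes. It also preserves $\theta$, $m\tau$, the value of the
norm and \eqref{eq:condition}. So we may assume $M=a=1$. Every scheme has
$\theta\le\gamma h$, and therefore \eqref{eq:condition} gives
\begin{equation}\label{eq:small}
h\le\frac12,\qquad b\le\frac h\theta\le\frac12,\qquad
\tau\le\frac{h^2}{\theta}\le\frac\theta4 .
\end{equation}
In what follows, $z=(x,v)$ denotes the difference of the two chains before a
group of substeps, and $z'=(x',v')$ the difference after it.

\smallskip\noindent\emph{Cycles.}
For the six splittings, regroup $k$ steps as
\begin{equation}\label{eq:regroup}
(HT)^k=H\,(TH)^{k-1}\,T
\end{equation}
and call $TH$ a \emph{cycle}. For EM and SES, a cycle is one step. Thus $k$
steps contain $s$ cycles. During a cycle each chain evaluates $\nabla U$ at a
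single point. The two points differ by $x+uv$, so by \eqref{eq:Q} the two
gradients differ by $g=Q(x+uv)$. The noise cancels, and composing the substeps
gives \eqref{eq:cycle} with the parameters in Table~\ref{tab:cycles}. Here we
use that $b\theta=h$, except for SES, where $b\theta=(1-\eta)/\gamma$.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & $v'$ & $u$ & $\varepsilon$ & $\delta$\\
\hline
EM & $(1-\gamma h)v-hg$ & $0$ & $0$ & $h$\\
SES & $\eta v-\theta g/\gamma$ & $0$ & $(\gamma h-\theta)/\gamma^2$
  & $\theta/\gamma$\\
BBK & $\frac{1-\gamma h/2}{1+\gamma h/2}(v-\frac h2g)-\frac h2g$ & $h$ & $0$
  & $\theta/\gamma$\\
SPV, SVV & $\eta v-\theta g/\gamma$ & $h$ & $0$ & $\theta/\gamma$\\
BAOAB & $\eta(v-hg)$ & $h/2$ & $h^2/2$ & $\eta h$\\
OBABO & $\eta(v-\frac h2g)-\frac h2g$ & $h$ & $0$ & $(1+\eta)h/2$\\
rOABAO & $\eta(v-hg)$ & $u_k$ & $h^2/2$ & $\eta h$\\
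\hline
\end{tabular}
\caption{Parameters of a cycle.}
\label{tab:cycles}
\end{table}

In each row, $\varepsilon\ge0$ and $\varepsilon+b\delta$ is the $\tau$ of
Table~\ref{tab:constants}. For SES we have $u=0$ and $\delta=b\theta$. For the
other schemes, $u\le h\le b$ and $\delta\le h=b\theta$. Together with
\eqref{eq:small}, this verifies the hypotheses of Proposition~\ref{prop:key}.
Each cycle therefore satisfies
\begin{equation}\label{eq:cyclebound}
\|z'\|_{1,b}^2\le(1-m\tau)\|z\|_{1,b}^2 ,
\end{equation}
which proves the theorem for EM and SES.

\smallskip\noindent\emph{Heads and tails.}
Each entry of Table~\ref{tab:words} contains at most one gradient evaluation
and acts on differences by
\begin{equation}\label{eq:general}
g=Q(x+uv),\qquad x'=x+tv-\varepsilon g,\qquad v'=\beta v-\delta g ,
\end{equation}
for some $t,u,\delta\in[0,h]$, $\varepsilon\in[0,h^2/2]$ and $\beta\in[0,1]$.
Indeed, $\varepsilon$ is $h^2/4$ for the head of BAOAB, $h^2/2$ for the tail of
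rOABAO, and zero otherwise. For $B_1$, the inequality $\beta=1-\gamma h/2\ge0$
is the assumption $\theta\le1$. Now write
\[
z'=\beta z+\bigl((1-\beta)x+tv-\varepsilon g,\ 0\bigr)-(0,\ \delta g).
\]
Since $u\le h\le b$, \eqref{eq:coord} bounds each of $|x|$, $|v|$ and $|g|$ by
$\kappa\|z\|_{1,b}$. The triangle inequality and $h\le1/2$ then give
\begin{equation}\label{eq:endbound}
\|z'\|_{1,b}^2\le\kappa^2\Bigl(1+2h+\frac{h^2}2\Bigr)^2\|z\|_{1,b}^2
\le\frac43\Bigl(\frac{17}8\Bigr)^2\|z\|_{1,b}^2\le7\|z\|_{1,b}^2 .
\end{equation}
Applying \eqref{eq:cyclebound} and \eqref{eq:endbound} along \eqref{eq:regroup}
yields $\|\bar z_k\|_{1,b}^2\le7^2(1-m\tau)^{k-1}\|\bar z_0\|_{1,b}^2$.
\end{proof}

\section{Stochastic Gradients}

We now allow the gradient to be replaced by an unbiased estimate, in the
setting of \cite[Section 7]{LPW}.

\begin{definition}
A \emph{stochastic gradient} for $U$ consists of a probability measure $\rho$
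on a Polish space $\Omega$ and a measurable map $\cG:\R^n\times\Omega\to\R^n$
such that $\E\,\cG(x,W)=\nabla U(x)$ for all $x$, where $W\sim\rho$.
\end{definition}

\begin{assumption}\label{ass:G}
The Hessian $\nabla^2U$ and the Jacobian $D_x\cG$ exist and are measurable,
and, in the operator norm,
\[
\sup_{x\in\R^n}\E\|D_x\cG(x,W)-\nabla^2U(x)\|^2\le C_G .
\]
\end{assumption}

The stochastic gradient version of a scheme uses $\cG(\cdot,W)$ in place of
$\nabla U$. Each evaluation draws a new $W\sim\rho$, independent of all other
random inputs. As in \cite{LPW}, the schemes BBK, SVV, BAOAB and OBABO reuse
the last estimate of one step as the first estimate of the next, since the
position has not moved. Synchronously coupled chains share the draws of $W$.

\begin{theorem}\label{thm:sg}
Suppose that Assumptions~\ref{ass:U} and~\ref{ass:G} and condition
\eqref{eq:condition} hold, and set $a=1/M$. With the constants of
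Tables~\ref{tab:constants} and~\ref{tab:cycles}, let
\[
c(h)=m\tau-2\Bigl(\varepsilon^2+\frac{\delta^2}{M}\Bigr)C_G,
\qquad
C(h)=\begin{cases}1&\text{for EM and SES,}\\
7+3h^2C_G/M&\text{otherwise.}\end{cases}
\]
Then two synchronously coupled stochastic gradient chains, started from any two
points, satisfy
\[
\bigl(\E\|\bar z_k\|_{a,b}^2\bigr)^{1/2}
\le C(h)\,(1-c(h))^{s/2}\,\|\bar z_0\|_{a,b},\qquad k\ge1 .
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 7.2]{LPW}. The preconstants there are at least
$C(h)$. The rates there are the full gradient rates of \cite{LPW} in
Table~\ref{tab:compare}, minus a penalty. That penalty is $2h^2C_G/M$ for EM,
$5h^2(\eta/M+h^2/4)C_G$ for BAOAB and rOABAO, and $4h^2C_G/M$ for the rest. Our
penalties are, respectively, $2h^2C_G/M$, $2h^2(\eta^2/M+h^2/4)C_G$, and at
most $3h^2C_G/M$. The last bound follows from $\delta\le h$,
$\varepsilon\le h^2/2$ and $h^2M\le1/4$. The case $k=0$ is again trivial.
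\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sg}]
We separate the gradient difference into its mean and a centred error, as is
done for the UBU scheme in \cite[Appendix B]{PW}. Rescale to $M=1$ as before,
which replaces $C_G$ by $C_G/M^2$. Fix the Gaussian variables and the
midpoints $u_k$.

Each head, cycle or tail uses at most one draw $W$, and no two of them use the
same draw. Consider one of them, and condition on all earlier draws. The input
difference $z=(x,v)$ is then fixed, and so are the two evaluation points $q$
and $q+p$, where $p=x+uv$. The only change in \eqref{eq:cycle} or
\eqref{eq:general} is that $g=\nabla U(q+p)-\nabla U(q)$ becomes $g+e$, where
\[
e=\cG(q+p,W)-\cG(q,W)-g
=\int_0^1\bigl(D_x\cG(q+rp,W)-\nabla^2U(q+rp)\bigr)p\,dr .
\]
(The integrand is the derivative of an everywhere differentiable function of
$r$, and it is almost surely integrable by Assumption~\ref{ass:G}.)
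Unbiasedness gives $\E e=0$. Jensen's inequality, Assumption~\ref{ass:G} and
\eqref{eq:coord} give $\E|e|^2\le C_G|p|^2\le\frac43C_G\|z\|_{1,b}^2$.

Let $z'$ be the output difference that exact gradients would produce from the
same two input states. The actual output is $z'-(\varepsilon e,\delta e)$.
Since $b\le1/2$,
\begin{align*}
\E\|z'-(\varepsilon e,\delta e)\|_{1,b}^2
&=\|z'\|_{1,b}^2+(\varepsilon^2+2b\varepsilon\delta+\delta^2)\,\E|e|^2\\
&\le\|z'\|_{1,b}^2+2(\varepsilon^2+\delta^2)C_G\|z\|_{1,b}^2 .
\end{align*}
For a cycle, \eqref{eq:cyclebound} bounds the right side by
$(1-c(h))\|z\|_{1,b}^2$. For a head or a tail we have
$2(\varepsilon^2+\delta^2)\le h^4/2+2h^2\le3h^2$, so \eqref{eq:endbound} bounds
it by $(7+3h^2C_G)\|z\|_{1,b}^2$. Taking successive conditional expectations
over the $s$ cycles, and over the head and tail when they are present, gives
$\E\|\bar z_k\|_{1,b}^2\le C(h)^2(1-c(h))^s\|\bar z_0\|_{1,b}^2$.
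\end{proof}

\section{Conclusion}

The contraction estimates of \cite{LPW} for all eight integrators follow from
the two inequalities \eqref{eq:y} and \eqref{eq:v}. In each case the rate is
$m\tau$, where $\tau$ is the stepsize of the gradient descent performed by
$x+bv$. This also accounts for the two behaviours at high friction described in
\cite{LPW0,LPW}. As $\gamma\to\infty$ with $h$ fixed, $\tau$ tends to $h^2/2$
for BAOAB, OBABO and rOABAO, which is the stepsize of their overdamped limits.
For the other five schemes, $\tau=h/\gamma$ tends to zero.

\end{document}
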